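# Counting the Optimal Solutions of Generalized Multi-Source Weber Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the number of solutions of the generalized multi-source Weber problem can grow with the number $m$ of demand points. The problem is unconstrained, the weights are equal, the number $k\ge2$ of centers is fixed, and the Minkowski gauge may depend on $m$. In the plane, the global solution set has at most $m^{O(\log^k m)}$ connected components for every gauge. In dimension three, a smooth strictly convex norm can produce $\Omega(2^{m/3})$ isolated global solutions. The largest number of strict local solutions over all gauges is $2^{m+o(m)}$ in the plane and $\Theta(k^m)$ in every higher dimension. We also show that, for two centers in $\mathbb R^3$, any method that accesses the norm only through values, derivatives and projections onto the polar set needs $\Omega(2^{m/3})$ calls in the worst case to reach an accuracy of $2^{-O(m^2)}$.

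## 1 Introduction

The multi-source Weber problem asks for $k$ centers in $\mathbb R^n$ that minimize the total distance from $m$ demand points to their nearest centers. Long, Nam, Tran and Van [12] studied the generalized problem (GMWP), in which distance is measured by an arbitrary Minkowski gauge. They proved that the global solution set is nonempty and compact, characterized the local solutions without ties, and applied the boosted difference of convex functions algorithm (BDCA). Stability, well-posedness and error bounds were obtained later in [6, 11]. In these results, a general gauge behaves much like the Euclidean norm.

For the Euclidean norm more is known. When $n$ and $k$ are fixed, the centers induce only polynomially many partitions of the demand points [7]. Hence there are polynomially many strict local solutions and components of the global solution set, and the problem can be solved by enumeration [4]. By [17], the same count holds for each fixed semialgebraic gauge, including the three norms tested in [12]. The hardness results in [2, 14] let $k$ grow.

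This argument does not extend to all gauges. Two bisectors of a planar convex distance can meet infinitely often [3], and the translates of a convex body in $\mathbb R^3$ can shatter arbitrarily large sets [15]. These examples concern freely placed centers, however, whereas the centers of a solution must be optimal for their clusters. To our knowledge, no superpolynomial lower bound on the number of isolated solutions was known for fixed $n$ and $k$. We also know of no upper bound for all planar gauges that is essentially better than $k^m$.

This paper shows how far the compactness theorem and the optimality conditions of [12] can be made quantitative. The worst cases over all gauges are as follows.

| | $n=2$ | $n\ge3$ |
|---|---|---|
| Components of the global solution set | at most $m^{O(\log^k m)}$ | between $\Omega(2^{m/3})$ and $k^m$ |
| Strict local solutions | between $\Omega(2^m/m^3)$ and $2^m m^{O(\log m)}$ | between $k^{m-3k}$ and $k^m$ |

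Thus three is the least dimension in which there can be exponentially many isolated global solutions. The gauges in our examples depend on $m$. They are norms in the global lower bound and asymmetric in the two local lower bounds.

Section 2 fixes notation. Section 3 treats the plane, and Section 4 treats higher dimensions. Section 5 derives a lower bound that applies to the unconstrained algorithms of [12]. Section 6 lists the remaining questions.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and denote the Euclidean norm by $\|\cdot\|$. Implied constants may depend on $k$ only.

Let $F\subset\mathbb R^n$ be compact and convex with $0\in\operatorname{int}F$. Its *gauge* $\rho(w)=\inf\{t\ge0\mid w\in tF\}$ is the support function of the polar set $F^\circ$. Thus $u\in\partial\rho(w)$ if and only if $u\in F^\circ$ and $\langle u,w\rangle=\rho(w)$. We call $\rho$ *regular* if it is $C^\infty$ off the origin and $\rho-c\|\cdot\|$ is convex for some $c>0$.

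Given distinct points $a^1,\dots,a^m$ and $2\le k\le m$, the GMWP is

$$\min\Big\{f(x)=\sum_{i=1}^m\min_{\ell\in[k]}\rho(x^\ell-a^i)\ \Big|\ x=(x^1,\dots,x^k)\in(\mathbb R^n)^k\Big\}.\tag{1}$$

**Definition 2.1.** Consider all gauges on $\mathbb R^n$ and all sets of at most $m$ demand points. Let $\mathcal G_{n,k}(m)$ be the largest number of connected components of the global solution set of (1). Let $\mathcal L_{n,k}(m)$ be the largest number of strict local solutions.

An *assignment* $\tau:[m]\to[k]$ defines the convex function $f_\tau(x)=\sum_i\rho(x^{\tau(i)}-a^i)$, and $f=\min_\tau f_\tau$. As in [12], the *natural clustering* $\tau_x$ gives each point the smallest label among its nearest centers. By this rule, if $\tau_x(i)=\ell\ne r=\tau_x(j)$, then

$$\rho(x^\ell-a^i)+\rho(x^r-a^j)<\rho(x^r-a^i)+\rho(x^\ell-a^j).\tag{2}$$

**Lemma 2.2.** *Let $x\neq x'$ be local solutions with $\tau_x=\tau_{x'}$. Then neither is strict. If they are global, the segment $[x,x']$ consists of global solutions. In particular, $\mathcal G_{n,k}(m)$ and $\mathcal L_{n,k}(m)$ are at most $k^m$.*

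*Proof.* Both points minimize $f_{\tau_x}$ locally, hence globally. Therefore $f\le f_{\tau_x}=f(x)=f(x')$ on $[x,x']$. ∎

We use three classical facts.

- Any $s$ real polynomials of bounded degree in a bounded number of variables have $s^{O(1)}$ sign patterns [17].
- Under any continuous map from $K_{3,3}$ to the plane, two edges without a common vertex have intersecting images [13, Chapter 5].
- After a linear change of variables, any planar norm lies between $\|\cdot\|/\sqrt2$ and $\|\cdot\|$ [8].

## 3 The Number of Optimal Solutions in the Plane

Throughout this section $n=2$. We first show that each demand point has essentially two possible labels. A *list system* gives each $i\in[m]$ a set $\Lambda(i)$ of at most two labels. It *covers* $\tau$ if $\tau(i)\in\Lambda(i)$ for all $i$. The following proof uses the container method of Kleitman and Winston [9].

**Lemma 3.1.** *All natural clusterings are covered by a collection of $m^{O(\log m)}$ list systems. For $k=2$, one system suffices.*

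*Proof.* Call a pair $(i,\ell)\in[m]\times[k]$ an *option*. Given $x$, say that $(i,\ell)$ and $(j,r)$ *conflict* if $i\ne j$, $\ell\ne r$, and the segments $[a^i,x^\ell]$ and $[a^j,x^r]$ meet. Two options used by $\tau_x$ never conflict, since the triangle inequality through a common point would contradict (2).

Conflicts are determined by the signs of $O(m^2)$ polynomials of bounded degree in $x$. So there are $m^{O(1)}$ conflict graphs. Fix one of them.

We start with all options and delete some that $\tau_x$ does not use. An index is *rich* if it still has at least three options. Let $R$ be the set of remaining options of rich indices.

Suppose that at least $3k^3$ indices are rich. Then some three labels are available to $t\ge\max\{3,|R|/k^4\}$ of them. By the fact about $K_{3,3}$, any three of these indices produce a conflict. Their $3t$ options therefore span at least $\binom t3/(t-2)=t(t-1)/6$ conflicts. Hence some option in $R$ conflicts with $\Omega(|R|)$ others in $R$.

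Take the option in $R$ with the most conflicts in $R$, breaking ties in a fixed order. If $\tau_x$ does not use it, delete it. Otherwise record it and delete all options in conflict with it. Repeat until fewer than $3k^3$ indices are rich.

Each record reduces $|R|$ by a constant factor, so there are $O(\log m)$ records. The graph and the set of records determine the whole run. Specifying the labels of the remaining rich indices gives a list system that covers $\tau_x$. ∎

### 3.1 Global Optimal Solutions

The next lemma expresses that the centers of two global solutions cannot be mixed to advantage.

**Lemma 3.2.** *Let $x,y$ be global solutions. Put*

$$\Delta_i^\ell=\rho(y^\ell-a^i)-\rho(x^\ell-a^i),\qquad E_i=\min\{\Delta_i^{\tau_x(i)},-\Delta_i^{\tau_y(i)}\}.$$

*Then the sum of $E_i$ over all $i$ with $\tau_x(i)\ne\tau_y(i)$ is nonnegative.*

*Proof.* Choose each $z^\ell\in\{x^\ell,y^\ell\}$ by an independent fair coin. Fix $i$, and let $\ell=\tau_x(i)$, $r=\tau_y(i)$, $c=\rho(x^\ell-a^i)$ and $c'=\rho(y^r-a^i)$.

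If $\ell=r$, the expected cost of $a^i$ under $z$ is at most $(c+c')/2$. Otherwise it is at most

$$\tfrac14\big(c+c'+\min\{c,c'\}+\min\{c+\Delta_i^\ell,\ c'-\Delta_i^r\}\big)\le\tfrac12(c+c')+\tfrac14E_i.$$

Sum over $i$ and use $f(z)\ge f(x)=f(y)$. ∎

**Lemma 3.3.** *There is a gauge $\rho'$ with $\rho'(-w)\le m\rho'(w)$ for all $w$ that has the same global solutions as $\rho$, with the same natural clusterings.*

*Proof.* Let $\rho'\le\rho$ be the support function of $K=F^\circ\cap(-mF^\circ)$. The inequality follows from $-K\subset mK$.

Let $x$ be a global solution for $\rho'$, and let $\tau$ be any assignment to $\rho'$-nearest centers. There are $u_i\in\partial\rho'(x^{\tau(i)}-a^i)$ that sum to zero over each cluster. Thus $-u_i\in(m-1)F^\circ\subset\operatorname{int}(mF^\circ)$, so $K$ and $F^\circ$ agree near $u_i$. It follows that $u_i$ maximizes $\langle\cdot,x^{\tau(i)}-a^i\rangle$ over $F^\circ$ as well.

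Hence $\rho=\rho'$ on every vector from a demand point to one of its $\rho'$-nearest centers. Since $\rho'\le\rho$, the two problems have the same optimal value, the same solutions, and the same nearest centers at these solutions. ∎

After a linear change of variables we may therefore assume that

$$\|w\|/\sigma\le\rho(w)\le\|w\|,\tag{3}$$

where $\sigma=2m$ in general and $\sigma=2$ for a norm. A *fan* is the partition of the plane by at least two lines through the origin. Its *cones* are the origin, the open rays and the open sectors.

**Lemma 3.4.** *Under (3), there is a fan with $O(\log\sigma)$ lines such that*

$$\rho(w+d)\ge\rho(w)+\|d\|/(3\sigma)$$

*whenever $w$ and $d$ lie in the same cone.*

*Proof.* The function $h(t)=\rho(1,t)$ is convex and 1-Lipschitz, and $1/\sigma\le h\le\sqrt2$ on $[-1,1]$. Cut this interval at $O(\log\sigma)$ points so that each open piece has two properties:

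- $\sup h\le\frac54\inf h$;
- the subgradients either all have modulus at most $1/(4\sigma)$, or have one sign and agree within a factor of 2.

In both cases $|g(t'-t)|\le h(t)/2$ for $t,t'$ in one piece and $g\in\partial h(t)$. Hence every $u\in\partial\rho(1,t)$ satisfies

$$\langle u,(1,t')\rangle\ge h(t)/2\ge\|(1,t')\|/(3\sigma).$$

Treat all four sides of $[-1,1]^2$ in this way, and take the lines through the cut points and corners. The claim follows from the subgradient inequality on sectors and from (3) on rays. ∎

We can now prove the main result for the plane.

**Theorem 3.5.** *For every planar gauge, the global solutions of (1) have at most $m^{O(\log^km)}$ natural clusterings. Hence*

$$\mathcal G_{2,k}(m)\le m^{O(\log^km)}.$$

*For norms the bound improves to $m^{O(\log m)}$, and to $m^{O(1)}$ if also $k=2$.*

*Proof.* Choose one global solution for each natural clustering that occurs. We sort these solutions into classes, bound the length of monotone sequences in a class, and deduce a bound on its size.

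*Step 1: Cells.* Put $\delta=1/(12m\sigma)$. As $w$ turns, $\partial\rho(w)$ runs once along the boundary of $F^\circ$, whose length is at most $2\pi$. So we can add $O(1/\delta)$ lines to the fan of Lemma 3.4 to make $\rho$, on each smaller cone, the sum of a linear and a $\delta$-Lipschitz function.

Translate all these lines to every demand point, and add the lines through pairs of demand points. This arrangement has $m^{O(1)}$ relatively open convex *cells*, of dimensions 0, 1 and 2. From now on, "cone" refers to the original fan.

Let $x$ be a global solution and let $C_\ell$ be the cell of $x^\ell$. On $C_\ell$, the function $\varphi=\sum_{\tau_x(i)=\ell}\rho(\cdot-a^i)$ is the sum of an affine and an $m\delta$-Lipschitz function. It is minimized at the relatively interior point $x^\ell$. Hence the affine part has slope at most $m\delta$, and $\varphi$ is $2m\delta$-Lipschitz on $C_\ell$.

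Moving $x^\ell$ to $y\in C_\ell$ and reassigning one further point to it cannot lower the cost. Therefore

$$\rho(x^{\tau_x(j)}-a^j)\le\rho(y-a^j)+\frac{\|y-x^\ell\|}{6\sigma}\qquad\text{if }\tau_x(j)\ne\ell,\ y\in C_\ell.\tag{4}$$

*Step 2: Classes and chains.* Attach to each chosen solution a covering list system from Lemma 3.1 and the cells $C_1,\dots,C_k$. Each set $C_\ell-a^i$ lies in one cone. Put two indices in the same *group* if they have the same list and the same cone for each label in that list. There are $O(\log^2\sigma)$ groups.

A *class* consists of the solutions that share the list system, the cells, and the number of uses of each label in each group. There are $m^{O(\log^2\sigma)}$ classes per list system.

Fix a class and cones $\Gamma_1,\dots,\Gamma_k$, not all $\{0\}$. A *chain* is a sequence $x(1),\dots,x(T)$ in the class with $x^\ell(t+1)-x^\ell(t)\in\Gamma_\ell$ for all $t$ and $\ell$. Cones are closed under addition, so the members of a chain are distinct. Steps 3–5 show that $T\le m^4$. We may assume $T\ge2$.

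*Step 3: A sign rule.* Consider a group with list $\{\ell,r\}$. For this group, define

$$\tilde x^\ell(t)=\begin{cases}x^\ell(1)&\text{if its cone for }\ell\text{ is }\Gamma_\ell,\\ x^\ell(T)&\text{if its cone for }\ell\text{ is }-\Gamma_\ell,\\ x^\ell(t)&\text{otherwise,}\end{cases}$$

and define $\tilde x^r(t)$ likewise. For $i,j$ in the group, put

$$P(t)=\rho(\tilde x^\ell(t)-a^i)-\rho(\tilde x^\ell(t)-a^j),\qquad Q(t)=\rho(\tilde x^r(t)-a^j)-\rho(\tilde x^r(t)-a^i).$$

We claim that $P+Q<0$ whenever $i,j$ have labels $\ell,r$. By symmetry, $P+Q>0$ whenever they have labels $r,\ell$.

Let $d_\ell=\|x^\ell-\tilde x^\ell\|/(6\sigma)$, and define $d_r$ similarly. Lemma 3.4 and (4) give

$$\rho(\tilde x^\ell-a^i)+2d_\ell\le\rho(x^\ell-a^i)\le\rho(\tilde x^r-a^i)+d_r.$$

Adding the corresponding inequality for $j$ yields $P+Q\le-d_\ell-d_r$. If $d_\ell=d_r=0$, the claim is (2).

*Step 4: Each of $P$ and $Q$ is monotone in $t$.* It suffices to treat $P$. It is constant unless $\Gamma_\ell\ne\{0\}$ and the cone $W$ of the group for $\ell$ differs from $\pm\Gamma_\ell$. In that case $C_\ell$ is not a point, so $W\ne\{0\}$, and $\det(w,d)$ has a constant nonzero sign on $W\times\Gamma_\ell$.

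For $z\in C_\ell$ and $d\in\Gamma_\ell$, Cramer's rule gives

$$z-a^j=\alpha(z-a^i)+\beta d,\qquad \alpha>0,\qquad \beta=\frac{\det(z-a^i,z-a^j)}{\det(z-a^i,d)}.$$

The sign of $\beta$ is independent of $z$ and $d$, because the line through $a^i$ and $a^j$ belongs to the arrangement.

By homogeneity, the directional derivative of $\rho$ along $d$ at $z-a^j$ equals that at $z-a^i+(\beta/\alpha)d$. By convexity, it is at least that at $z-a^i$ if $\beta\ge0$, and at most that if $\beta\le0$. Integrating along the polygonal path $x^\ell(1),\dots,x^\ell(T)$, which stays in $C_\ell$, proves the assertion.

*Step 5: The length of a chain.* For every pair for which $P+Q$ is monotone, cut the chain wherever the sign of $P+Q$ changes. This leaves at most $m^2$ *windows*.

Let $t<t'$ lie in one window. Call a pair $(i,j)$ in a group *swapped* if its labels are $(\ell,r)$ at $t$ and $(r,\ell)$ at $t'$. For a swapped pair, $P+Q$ changes sign by Step 3, so it is not monotone on the chain. Thus $P$ and $Q$ are nonconstant and monotone in opposite directions. In particular $\tilde x^\ell=x^\ell$ and $\tilde x^r=x^r$. In the notation of Lemma 3.2, applied to $x(t)$ and $x(t')$,

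$$E_i+E_j\le\min\{\Delta_i^\ell-\Delta_j^\ell,\ \Delta_j^r-\Delta_i^r\}=\min\{P(t')-P(t),\ Q(t')-Q(t)\}\le0.$$

The label counts in each group agree at $t$ and $t'$. So the indices that change label can be matched into swapped pairs, with any prescribed swapped pair included. Lemma 3.2 then forces $E_i+E_j=0$ for every swapped pair. Consequently both $P$ and $Q$ are nondecreasing on $[t,t']$.

Suppose that an ordered pair is swapped at two steps $t\to t+1$ and $t'\to t'+1$ of one window, with $t<t'$. Then it is also swapped between $t$ and $t'+1$, so $P+Q$ is nondecreasing on $[t,t'+1]$. But $P+Q$ is positive at $t+1$ and negative at $t'$, a contradiction.

Every step swaps some pair. A window therefore has at most $m^2$ members, and $T\le m^4$.

*Step 6: The size of a class.* We use the standard proof of the Erdős–Szekeres theorem [5]. For each of the $O(\log^k\sigma)$ choices of $(\Gamma_1,\dots,\Gamma_k)$, label a solution by the length of the longest chain ending at it. Any two distinct solutions form a chain for some choice, so their label vectors differ.

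Hence a class has at most $m^{O(\log^k\sigma)}$ members. Multiplying by the number of classes and applying Lemma 2.2 proves all the assertions. ∎

### 3.2 Local Optimal Solutions

Local solutions need not satisfy Lemma 3.2, and there can be far more of them.

**Theorem 3.6.** *For every fixed $k\ge2$,*

$$\Omega(2^m/m^3)\le\mathcal L_{2,k}(m)\le2^m m^{O(\log m)}.$$

*Proof.* The upper bound follows from Lemmas 2.2 and 3.1. For the lower bound it suffices to take $k=2$, since further centers can be placed on remote additional demand points.

Let $N\ge2$ be even. By the pigeonhole principle, there is a family of at least $2^N/N^3$ sets $S\subset[N]$ of size $N/2$ with a common sum of elements. For $S$ in this family, write $S_1=S$ and $S_2=[N]\setminus S$. For small $\varepsilon>0$, put

$$s_S=\sum_{j\in S_1}\varepsilon^j-\sum_{j\in S_2}\varepsilon^j,$$

and let $s_{i,S}$ be the same expression restricted to $j<i$. Then $|s_S-s_{i,S}|\le2\varepsilon^i$. For fixed $i$, distinct values of $s_{i,S}$ differ by at least $\varepsilon^{i-1}$.

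*The gauge.* Let $B=3N^3$, $Z=(N/2+1)B$ and $J=[B-N^2,B+N^2]$. Cutoffs of radius $\varepsilon^{i-1}/4$ around the points $B+i+s_{i,S}$ give a smooth function $e$ with

$$e(B+i+s)=(N+4)\varepsilon^i(s-s_{i,S})\qquad\text{for }|s-s_{i,S}|\le\varepsilon^{i-1}/8.$$

It vanishes on $(-\infty,B]$ and has $C^2$ norm $O(N\varepsilon)$. For $\ell=1,2$, define

$$h_\ell(t)=\tfrac12(B+N^2+1)^2+\tfrac12t^2+(-1)^\ell e(t),\qquad c_\ell(t)=h_\ell(t)-th_\ell'(t).$$

For small $\varepsilon$ we have $h_\ell'>0$, $h_\ell''>0$ and $1<c_\ell<3N^2B$ on $J$.

Let $F^\circ$ be the convex hull of $(\pm B^2,-Z)$ and the points $((-1)^\ell c_\ell(t),h'_\ell(t))$ with $t\in J$ and $\ell=1,2$. It meets all four open quadrants, so it defines a gauge $\rho$. Since $h_\ell$ is the maximum of its tangents, and $|h_1-h_2|<1$ and $Zt>B^2$ on $J$, we obtain

$$\rho((-1)^\ell,t)=h_\ell(t)\ \text{ for }t\in J,\qquad \rho(w)=B^2|w_1|-Zw_2\ \text{ near }(0,-1).$$

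*The demand points.* Take $a^i=(0,-B-i)$ for $i\in[N]$. For $\ell=1,2$, add $b^\ell=\frac12((-1)^\ell,-t_\ell)$ and $d^\ell=((-1)^\ell,1)$, where

$$t_\ell=B-\sum_{i\in S_\ell}i-(-1)^\ell\,\frac{N+4}2\sum_{j=1}^N\varepsilon^j.$$

These $N+4$ points do not depend on $S$, and $t_\ell+2s_S\in(B-N^2,B)$.

*The solutions.* Put $x^\ell=((-1)^\ell,s_S)$. We have

$$\rho(x^1-a^i)-\rho(x^2-a^i)=-2(N+4)\varepsilon^i(s_S-s_{i,S}),$$

which is negative for $i\in S_1$ and positive for $i\in S_2$. For $r\ne\ell$ and $t=t_\ell+2s_S$,

$$\rho(x^r-b^\ell)\ge\tfrac12h_r(t)+c_r(t)>\rho(x^\ell-b^\ell),\qquad \rho(x^r-d^\ell)\ge2B^2+\rho(x^\ell-d^\ell).$$

So there are no ties, and $x^\ell$ serves $b^\ell$, $d^\ell$ and the $a^i$ with $i\in S_\ell$.

At the point $((-1)^\ell,s)$, with $s$ near $s_S$, this cluster costs

$$\sum_{i\in S_\ell}h_\ell(B+i+s)+\tfrac12h_\ell(t_\ell+2s)+Z(1-s).$$

This function is strictly convex. Its derivative at $s_S$ is

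$$\tfrac N2(B+s_S)+\sum_{i\in S_\ell}i+(-1)^\ell(N+4)\sum_{i\in S_\ell}\varepsilon^i+t_\ell+2s_S-Z=0,$$

because $2\sum_{i\in S_\ell}\varepsilon^i=\sum_{j=1}^N\varepsilon^j-(-1)^\ell s_S$.

A small horizontal move raises the cost of $d^\ell$ at rate $B^2$. The other costs change at a total rate less than $(N/2+1)3N^2B\le B^2$. Thus $(x^1,x^2)$ is a strict local solution, and different sets $S$ give different solutions. ∎

## 4 The Number of Optimal Solutions in Higher Dimensions

Throughout this section $n\ge3$, and all constructed points lie in $\mathbb R^3\subset\mathbb R^n$.

### 4.1 Construction of the Gauge

We prescribe the gradient of the gauge in finitely many directions. The next lemma does this by a standard regularization; compare [18, Section 3.4].

**Lemma 4.1.** *Let $\mu>0$, and let $(w_\alpha,u_\alpha)$ be finitely many pairs of vectors with $\|w_\alpha\|=1$ and*

$$\langle u_\alpha,w_\alpha\rangle\ge\mu,\qquad\langle u_\alpha-u_\beta,w_\alpha\rangle\ge\mu\quad(\beta\ne\alpha).\tag{5}$$

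*Then there is a regular gauge $\rho$ with $\nabla\rho(w_\alpha)=u_\alpha$, such that $\rho-\frac\mu4\|\cdot\|$ is convex and $\rho\le(\mu+\max_\alpha\|u_\alpha\|)\|\cdot\|$. It is a norm if the family is closed under negation.*

*Proof.* Let $\rho_0$ be the maximum of $0$ and the functions $\langle u_\alpha-\frac\mu4w_\alpha,\cdot\rangle$. By (5), it equals the function with index $\alpha$ near $w_\alpha$.

Let $Y$ be a random matrix with a smooth even density of sufficiently small support. Put $\rho(w)=\frac\mu4\|w\|+\mathbb E\rho_0(w+Yw)$. The expectation is nonnegative, convex and positively homogeneous, and it equals $\rho_0$ near each $w_\alpha$. It is smooth for $w\ne0$, because $w+Yw$ has a density that depends smoothly on $w$. It is even if $\rho_0$ is even. ∎

Next we encode subsets of $[N]$ by points of a parabola. Related encodings on convex curves and surfaces are used for shattering in [10, 15]. Part (c) below is the additional property that will make every encoded position optimal.

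For $S\subset[N]$, $i\in[N]$ and $y\in\mathbb R^2$, we now put

$$s_S=\sum_{j\in S}3^{-j},\qquad s_{i,S}=\sum_{j\in S,\,j<i}3^{-j},\qquad y_S=(s_S,-s_S^2),$$

$$\lambda_{i,S}(y)=y_2+2s_{i,S}y_1-s_{i,S}^2+\tfrac12 9^{-i},\qquad L_S=\sum_{i\in S}\varepsilon^i\lambda_{i,S}.$$

**Lemma 4.2.** *Let $0<\varepsilon\le9^{-N}/8$. For all $S,T\subset[N]$ and $i\in[N]$:*

(a) $-\frac14\le\lambda_{i,T}(y_S)\le\lambda_{i,S}(y_S)\le\frac14$.

(b) $|\lambda_{i,S}(y_S)|\ge9^{-i}/4$, *and* $\lambda_{i,S}(y_S)<0$ *if and only if* $i\in S$.

(c) $L_T(y_S)-L_S(y_S)\ge\varepsilon^{N+1}$ *if* $T\ne S$.

*Proof.* We have $\lambda_{i,T}(y_S)=\frac129^{-i}-(s_S-s_{i,T})^2$. Each $s_{i,T}$ is a multiple of $3^{1-i}$ in $[0,\frac12)$, and $s_{i,S}$ is the multiple nearest to $s_S$. This gives (a).

The number $s_S-s_{i,S}$ is at least $3^{-i}$ if $i\in S$, and lies in $[0,3^{-i}/2)$ otherwise. This gives (b).

For (c), let $j$ be the least element of $S\triangle T$. The terms with $i<j$ cancel, and $\lambda_{j,S}=\lambda_{j,T}$. By (a) and (b), the difference is at least

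$$\varepsilon^j9^{-j}/4-\tfrac12\sum_{i>j}\varepsilon^i\ge\varepsilon^{j+1}.\qquad∎$$

The instance has $N$ *free points*, which can join any center, and $p$ *anchors* for each center. Thus $m=N+kp$. We treat two settings at once:

- **(I)** $k\ge2$, $N\ge1$ and $p=3$.
- **(II)** $k=2$, $N$ is odd and $p=N+2$.

Let $C$ be a sufficiently large absolute constant, and put

$$\theta=2^{-Cm},\qquad\varepsilon=\theta^6,\qquad\delta=\varepsilon^{N+2},\qquad\mu=\varepsilon^{N+4}.$$

The symbol $O^*$ hides factors $2^{O(m)}$ that are independent of $C$.

For each center, inscribe a regular $p$-gon in the unit circle of $\operatorname{span}\{e_2,e_3\}$. Turn these polygons so that two conditions hold:

- The moduli of the third coordinates of the $kp$ vertices differ pairwise by at least $2^{-O(m)}$.
- Every vertex makes an angle of at least $2^{-O(m)}$ with every line $\mathbb R(0,y_S-y_T)$, $S\ne T$.

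Since $p$ is odd, no polygon has opposite vertices. Independent random turns therefore satisfy both conditions with positive probability, by a union bound.

**One center.** Let $\omega_0,\dots,\omega_{p-1}$ be the vertices of its polygon, so that $\sum_j\omega_j=0$. Put $X(y)=(1,\theta^3y)$. The free points and anchors are

$$a^i=2i\theta^3e_3,\qquad b^0=(1-\theta^3)e_1-\theta^2\omega_0,\qquad b^j=e_1-\theta^2\omega_j\quad(1\le j<p).$$

Let $A_S=\{a^i\mid i\in S\}\cup\{b^0,\dots,b^{p-1}\}$. For each free point or anchor $a$, let $w_S(a)$ be the unit vector along $X(y_S)-a$. Define $\bar u_{i,S}\in\mathbb R^3$ by

$$\langle\bar u_{i,S},X(y)-a^i\rangle=1+\varepsilon^i(1+\lambda_{i,S}(y))\quad\text{for all }y.\tag{6}$$

For all $i\in[N]$ and $1\le j<p$, set

$$u_S(a^i)=\bar u_{i,S}+\delta w_S(a^i),\qquad u_S(b^j)=\omega_j-t_Se_1+\delta w_S(b^j).$$

The vector $u_S(b^0)$ and the number $t_S$ are determined by

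$$\sum_{a\in A_S}\langle u_S(a),X(y)-a\rangle=p\theta^2+\sum_{i\in S}(1+\varepsilon^i)\ \text{ for all }y,\qquad\sum_{a\in A_S}u_S(a)=0.\tag{7}$$

Indeed, the first equation does not involve $t_S$. It determines $u_S(b^0)$, because $b^0$ lies off the plane $X(\mathbb R^2)$. It also implies the last two coordinates of the second equation, whose first coordinate then determines $t_S$.

If $\delta$ is replaced by $0$, then

$$u_S(b^0)=\omega_0+v_S,\qquad\text{where }\langle v_S,X(y)-b^0\rangle=-L_S(y).\tag{8}$$

In that case $\bar u_{i,S}=e_1+O^*(\theta^3)$, $v_S=O^*(\theta^2)$ and $t_S=|S|/(p-1)+O^*(\theta^2)$. Restoring $\delta$ changes each $u_S(a)$ by

$$O^*(\delta\theta^{-3})=O^*(\theta^3\varepsilon^{N+1}).\tag{9}$$

**All centers.** Let $R_\ell$ be the rotation about the third axis through $\ell\theta$ in setting (I), and through $\ell(\pi+\theta)$ in setting (II). It fixes the free points. Carry out the construction with the $\ell$-th polygon and apply $R_\ell$. This gives an anchor set $B_\ell$, the points $x_S^\ell=R_\ell X(y_S)$, and the pairs $(R_\ell w_S(a),R_\ell u_S(a))$. In setting (II), we also include the negatives of all pairs.

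**Lemma 4.3.** *These pairs satisfy (5).*

*Proof.* Up to $O^*(\theta^3)$, a pair of a free point is $\pm(R_\ell e_1,R_\ell e_1)$. Up to $O^*(\theta)$, a pair of an anchor is $(\omega,\omega-te_1)$, where $\omega$ is its polygon vertex, possibly with some coordinates negated. In setting (I), only the plus sign occurs and $t\ge0$. In setting (II), $|t|\le N/(N+1)$. In particular, $\langle u,w\rangle=1+O^*(\theta)$ for every pair.

For two different pairs $(w,u)$ and $(w',u')$, we estimate the margin $\langle u-u',w\rangle$.

1. *One pair belongs to a free point and the other to an anchor.* The margin is at least $1/(N+1)-O^*(\theta)$.

2. *Both belong to anchors, and the anchors or the signs differ.* By the choice of the polygons, the margin is at least $2^{-O(m)}-O^*(\theta)$.

3. *Both belong to free points, and the centers or the signs differ.* The margin is at least $1-\cos\theta-O^*(\theta^3)$.

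In the remaining cases the center and the sign agree, so we may omit the rotation.

4. *The pairs belong to different free points $a^i,a^j$.* By (6),
$$\langle\bar u_{j,T},X(y_S)-a^i\rangle=1+\varepsilon^j\big(1+\lambda_{j,T}(y_S)+2(j-i)\big).$$
This is less than $1$ for $j<i$, and at most $1+O(N)\varepsilon^{i+1}$ for $j>i$. For $(j,T)=(i,S)$ it is at least $1+\frac34\varepsilon^i$. So the margin is at least $\varepsilon^{N+1}$.

5. *Both belong to $b^0$.* By (8), (9) and Lemma 4.2(c), the margin is at least $\varepsilon^{N+1}/2$.

6. *Both belong to the same $a^i$, or to the same $b^j$ with $j\ge1$.* The margin is at least $\delta(1-\langle w',w\rangle)=\frac\delta2\|w-w'\|^2$. For $a^i$ this follows from Lemma 4.2(a). For $b^j$ it holds because $w\perp e_1$. Moreover $\|w-w'\|\ge\theta^4$, by $|s_S-s_T|\ge3^{-N}$ and, for $b^j$, the angle condition on the polygons.

For large $C$, every margin is at least $\mu=\delta\theta^{12}$. ∎

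Let $\rho$ be the regular gauge supplied by Lemma 4.1. In setting (II), it is a norm and $\rho\le2\|\cdot\|$.

In both settings, the convex hull of the prescribed gradients contains, up to $O^*(\theta)$, a regular $p$-gon in the unit circle of $\operatorname{span}\{e_2,e_3\}$ and the points $e_1$ and $-e_1/3$. The polygon comes from $S=\emptyset$. In setting (I), the last point is the average of the three anchor gradients for $|S|=1$. Hence

$$\rho\ge\tfrac14\|\cdot\|\quad\text{on }\mathbb R^3.\tag{10}$$

**Proposition 4.4.** *The point $x_S^\ell$ is the unique solution of the single-source problem for $B_\ell\cup\{a^i\mid i\in S\}$. The optimal value is $p\theta^2+\sum_{i\in S}(1+\varepsilon^i)$.*

*Proof.* Equations (7) give the value at $x_S^\ell$ and show that the gradient vanishes there. The objective is strictly convex, because $\rho$ is regular and the anchors are not collinear. ∎

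### 4.2 Global and Local Optimal Solutions

**Theorem 4.5.** *Let $n\ge3$ and let $N$ be odd. There are a regular norm on $\mathbb R^n$ and $3N+4$ demand points for which (1) with $k=2$ has exactly $2^{N+1}$ global solutions. Moreover, $\mathcal G_{n,k}(m)=\Omega(2^{m/3})$ for every fixed $k\ge2$.*

*Proof.* Use setting (II). Call an assignment *proper* if it gives one label to all of $B_1$ and the other to all of $B_2$. There are $2^{N+1}$ proper assignments. By Proposition 4.4, each has a unique minimizer, these minimizers are distinct, and all have the value

$$V=2p\theta^2+\sum_{i=1}^N(1+\varepsilon^i)=N+O^*(\theta).$$

It remains to show that every other assignment costs more.

Some prescribed gradient is $u=e_1+O^*(\theta)$, and $\rho\ge|\langle u,\cdot\rangle|$. Project the demand points by $\langle u,\cdot\rangle$. Up to an error $O^*(\theta)$, an assignment costs at least as much as it does on the line with $p$ points at $-1$, $N$ points at $0$ and $p$ points at $1$.

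On this line the medians can be chosen in $\{-1,0,1\}$. If they are not $-1$ and $1$, one anchor set pays at least $p=N+2$. If they are, the free points pay $N$, and under an improper assignment some anchor pays $2$. So an improper assignment costs at least $N+2-O^*(\theta)>V$.

For $k>2$, add $k-2$ points at $\rho$-distance greater than $V$ from each other and from the old points. In an optimal assignment, each new point forms its own cluster. The solution set is then finite and has at least $2^{N+1}$ elements. ∎

**Theorem 4.6.** *For $n\ge3$, $k\ge2$ and $m>3k$,*

$$k^{m-3k}\le\mathcal L_{n,k}(m)\le k^m.$$

*The lower bound holds already for regular gauges.*

*Proof.* Use setting (I) with $N=m-3k$. Let $(S_1,\dots,S_k)$ be any ordered partition of $[N]$, with empty parts allowed, and put $x=(x^1_{S_1},\dots,x^k_{S_k})$. By (6),

$$\rho(x_S^\ell-a^i)=1+\varepsilon^i+\varepsilon^i\lambda_{i,S}(y_S)+O(\delta).$$

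Lemma 4.2(b) shows that center $\ell$ is the only nearest center to $a^i$ when $i\in S_\ell$.

An anchor is at gauge distance at most $2\theta^2$ from its own center. Its Euclidean distance from every other center is at least $\theta/2$, so the gauge distance is at least $\theta/8$ by (10).

Thus there are no ties, and $f=f_{\tau_x}$ near $x$. By Proposition 4.4, $x$ is a strict local solution. The $k^N$ partitions give distinct solutions. The upper bound is Lemma 2.2. ∎

## 5 A Lower Bound for the DCA, the BDCA and Related Methods

A *gauge oracle* receives a vector $v$. It returns $\rho(v)$, all derivatives of $\rho$ at $v$ if $v\ne0$, and the Euclidean projection of $v$ onto $F^\circ$. The DCA and the adaptive BDCA in [12], with or without skipping, use the gauge only through this oracle. This remains true for any smoothing schedule and any number of restarts.

We combine Theorem 4.5 with the classical device of hiding a small perturbation [16].

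**Theorem 5.1.** *Let $N$ be odd and $m=3N+4$. There are $m$ demand points in the ball of radius 2 in $\mathbb R^3$, an accuracy $\eta\ge2^{-O(m^2)}$, and $2^N$ regular norms between $\frac15\|\cdot\|$ and $2\|\cdot\|$, with the following property.*

*Suppose that a randomized algorithm makes at most $q$ calls to the gauge oracle. Suppose that, for each of these norms, it solves (1) with $k=2$ to within $\eta$ in objective value with probability at least $1/2$. Then $q\ge2^{N-2}-m$.*

*Proof.* Take the instance and the norm $\rho$ of setting (II), with $n=3$. Let $w_S$ be the prescribed direction for the anchor $b^0$ of center 1. By (5), any two prescribed pairs satisfy

$$2\mu\le\langle u-u',w-w'\rangle\le4\|w-w'\|.$$

So the closed caps of chordal radius $\mu/8$ around the vectors $\pm w_S$ are at least $\mu/4$ apart. Let $K_S$ be the double cone over the two caps of $S$, without the origin.

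Choose an even, positively homogeneous function $\beta_S$ that is smooth off the origin and vanishes outside $K_S$. We require $0\le\beta_S\le\|\cdot\|$, $\beta_S(w_S)=1$, and second derivatives of size $O(\mu^{-2})$ on the unit sphere. Since $\rho-\frac\mu4\|\cdot\|$ is convex,

$$\rho_S=\rho-\mu^4\beta_S$$

is a regular norm within the stated bounds. Let $f_S$ be its objective function.

Evaluating $f_S$ at $(x_S^1,x^2_{[N]\setminus S})$ gives $\min f_S\le V-\mu^4\theta^2/2$. Put $\eta=\mu^5$. An $\eta$-optimal point $x$ for $\rho_S$ satisfies $f_S(x)<V\le f(x)$, so one of the $2m$ vectors $x^\ell-a$ lies in $K_S$. Hence a given $x$ is $\eta$-optimal for at most $2m$ sets $S$.

We claim that the answer to a query $v$ distinguishes $\rho_S$ from $\rho$ for at most two sets $S$. The value and derivatives change only if $v\in K_S$. For the projection there are two cases.

If $v\notin F^\circ$, its projection $u$ is characterized by $u=\nabla\rho(v-u)$. It changes only if $v-u\in K_S$.

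If $v\in F^\circ$, the projection changes only if $\langle v,w\rangle>\rho(w)-\mu^4$ for some unit vector $w\in K_S$. If this held for two sets, with unit vectors $w$ and $w'$, then

$$2\mu^4>\rho(w)+\rho(w')-\rho(w+w')\ge\frac\mu4\big(2-\|w+w'\|\big)\ge\frac\mu{16}\|w-w'\|^2\ge\frac{\mu^3}{256}.$$

This is impossible, which proves the claim.

Fix the random choices of the algorithm and run it on $\rho$ for at most $q$ calls. For all but $2q$ sets $S$, the run on $\rho_S$ is identical. So the algorithm succeeds for at most $2q+2m$ sets. Averaging over its random choices gives $2q+2m\ge2^{N-1}$. ∎

Conversely, one can solve the single-source problem for every subset of the demand points by the ellipsoid method [1], using $2^m\operatorname{poly}(m,\log(1/\eta))$ calls. The number of calls needed in Theorem 5.1 is therefore $2^{\Theta(m)}$. The theorem concerns high accuracy only, since a grid search reaches any fixed accuracy on these instances with polynomially many calls.

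## 6 Conclusion

Existence and compactness of solutions carry over from the Euclidean norm to all gauges, but polynomial bounds on the number of solutions do not hold uniformly over all gauges. For fixed $k\ge2$, the worst-case number of strict local solutions has exponential growth rate exactly $2$ in the plane and exactly $k$ in higher dimensions. The number of components of the global solution set is at most quasi-polynomial in the plane, and can be exponential in dimension three even for smooth norms.

We have not decided whether $\mathcal G_{2,k}(m)$ is polynomial in $m$, nor found the exact growth rate of $\mathcal G_{n,k}(m)$ for $n\ge3$. Theorem 3.5 also does not provide an algorithm. It would be interesting to know whether the planar problem can be solved to high accuracy with quasi-polynomially many oracle calls.

## References

1. S. Bubeck, Convex optimization: algorithms and complexity, *Found. Trends Mach. Learn.* 8 (2015).
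2. V. Cohen-Addad, A. de Mesmay, E. Rotenberg, A. Roytman, The bane of low-dimensionality clustering, arXiv:1711.01171.
3. A. G. Corbalan, M. Mazon, T. Recio, Geometry of bisectors for strictly convex distances, *Internat. J. Comput. Geom. Appl.* 6 (1996).
4. Z. Drezner, The planar two-center and two-median problems, *Transportation Sci.* 18 (1984), 351–361.
5. P. Erdős, G. Szekeres, A combinatorial problem in geometry, *Compositio Math.* 2 (1935).
6. N. H. Hai, V. S. T. Long, N. M. Nam, N. D. Yen, Stability analysis of generalized multi-source Weber problems, arXiv:2609.16703.
7. M. Inaba, N. Katoh, H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering, *Proc. 10th Symposium on Computational Geometry* (1994).
8. F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant* (1948).
9. D. J. Kleitman, K. J. Winston, On the number of graphs without 4-cycles, *Discrete Math.* 41 (1982).
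10. N. Grelier, S. Gh. Ilchi, T. Miltzow, S. Smorodinsky, On the VC-dimension of half-spaces with respect to convex sets, arXiv:1907.01241.
11. V. S. T. Long, N. M. Nam, Generalized multi-source Weber problems with product constraint sets: theory and algorithms, arXiv:2612.45787.
12. V. S. T. Long, N. M. Nam, T. Tran, N. T. T. Van, Qualitative analysis and adaptive boosted DCA for generalized multi-source Weber problems, arXiv:2409.13635.
13. J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.
14. N. Megiddo, K. J. Supowit, On the complexity of some common geometric location problems, *SIAM J. Comput.* 13 (1984).
15. M. Naszódi, S. Taschuk, On the transversal number and VC-dimension of families of positive homothets of a convex body, arXiv:0907.5223.
16. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
17. R. Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, *C. R. Acad. Sci. Paris* 316 (1993).
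18. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
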